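\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{\textbf{Worst-case cost of linear spike integration\\ at a fixed level of accuracy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlated spiking slows an ideal decision maker, and it can slow a circuit that simply adds up spikes by much more. If correlations cost the ideal observer a factor $R$ in decision time, how much can they cost a well-tuned integrator that must reach the same error rate $\eps$? We answer this for two homogeneous compound Poisson pools, observed in continuous time, in which the stimulus sets the firing rates $\lambda_p>\lambda_n$ but not the sizes of synchronous events. The integrator's cost is bounded by a constant times a power of $R$, whatever the number of neurons and the pairwise correlation. For integration to a bound, the worst-case exponent is $\lambda_n\log 2/((\lambda_p-\lambda_n)\eps)$, up to an additive constant that depends only on the rates. For integration over a fixed viewing time, we find the exponent exactly for all $\eps$ below an explicit value. The worst cases are built from power-law event sizes, and they occur at every pairwise correlation strictly between zero and one. Pools in which all shared spikes involve every neuron, by contrast, are read out almost optimally at any fixed threshold once they are large.
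\end{abstract}

\section{Introduction}

In a standard account of perceptual choice, two pools of sensory neurons fire at different rates, and a downstream circuit accumulates the difference of their spike counts until it reaches a bound. When the neurons are independent and Poisson, this circuit performs the Sequential Probability Ratio Test (SPRT) and is therefore optimal \cite{WW,ZB}. When they are correlated, the variance of the pooled count grows, and the signal-to-noise ratio of a linear readout can saturate with the pool size $N$ \cite{Zohary,MB}.

Cain and Shea-Brown \cite{CS} showed that the consequences for decisions depend on correlations beyond second order. They compared two models of \cite{Kuhn} with the same pairwise correlation $\rho$. Subtractive (MIP) correlations slow the SPRT and the integrator about equally. Additive (SIP) correlations barely affect the SPRT, while Wald's no-overshoot formulas predict a severe loss for the integrator. Their simulations also revealed an anomaly. At low thresholds the SIP integrator follows the SPRT, because most trials end before a shared spike arrives, and raising the threshold then \emph{lowers} its accuracy.

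This anomaly suggests a question. Suppose that the task prescribes an error rate, and that the integrator may use whichever threshold reaches it fastest. Can correlations that are mild for the ideal observer still be arbitrarily harmful to the integrator? If not, how much harm is possible, and which correlations cause it?

We show that they cannot. The integrator's slowdown is at most a power of the ideal observer's slowdown, uniformly in $N$ and $\rho$. We determine this power up to an additive constant for decisions made at a bound. For decisions made after a fixed time we determine it exactly, provided the required accuracy is not too close to that of a single spike.

The closest mathematical results that we know concern one fixed step distribution, in the limit of long times or wide intervals. Kesten and Maller \cite{KM} and Griffin and McConnell \cite{GM} give criteria, in terms of truncated moments, for a random walk to be positive or to leave an interval at the top with probability tending to one. Rogozin \cite{Rog} finds the limiting exit probabilities for asymptotically stable walks, and accumulators driven by stable noise have been fitted to behavior \cite{Voss}. Our question requires bounds that hold for all event-size distributions at once, given only their mean. Second-moment bounds do not serve, because they grow with $1+(N-1)\rho$.

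\section{Models of correlated pools and of decision making}

\subsection{Pools and their redundancy}

We use the compound Poisson description of a homogeneous pool \cite{Kuhn,Staude,Becker}. A \emph{pool} consists of a number of neurons $N\ge2$ and a distribution for an event size $A\in\{1,\dots,N\}$. We call
\[
R=\E[A]
\]
its \emph{redundancy}. Events arrive as a Poisson process of rate $N\lambda/R$. Each event has an independent size $A$, and makes a uniformly chosen set of $A$ neurons spike together. Every neuron then fires as a Poisson process of rate $\lambda$, and the spike count correlation of any pair is
\begin{equation}
\rho=\frac{\E[A(A-1)]}{(N-1)R}. \label{eq:rho}
\end{equation}
In the SIP model $A$ is either $1$ or $N$. In the MIP model it is binomial, conditioned to be positive. Their redundancies are
\[
R_{SIP}=\frac{N}{N(1-\rho)+\rho},\qquad R_{MIP}=\frac{N\rho}{1-(1-\rho)^N}.
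\]

Two independent pools with the same $N$ and the same size distribution fire at rates $\lambda_p>\lambda_n>0$. The task is to identify the preferred pool, which has rate $\lambda_p$. Write
\[
p=\frac{\lambda_p}{\lambda_p+\lambda_n},\qquad q=1-p,\qquad \beta=p-q,\qquad b=\frac q\beta=\frac{\lambda_n}{\lambda_p-\lambda_n},\qquad L=\log\frac pq .
\]
List the events of both pools in time order. The $i$th has size $A_i$ and sign $\sigma_i$, where $\sigma_i=+1$ for the preferred pool and $-1$ for the other. All these variables are independent, and $\P(\sigma_i=1)=p$. Deciding on the first event gives error rate $q$, so we consider target error rates $\eps\in(0,q)$.

\subsection{Decision rules and their costs}

We measure a mean decision time $DT$ by the expected number of spikes fired before the decision:
\[
K=N(\lambda_p+\lambda_n)\,DT=R\times(\text{expected number of events}).
\]

Since the stimulus affects only the event rates, the log-likelihood ratio after $n$ events is $L(\sigma_1+\dots+\sigma_n)$. The SPRT thus runs the same simple random walk in every pool, as found for SIP and MIP in \cite{CS}. The mean number $n_\eps$ of events that it needs depends only on $q$ and $\eps$, and its cost is $n_\eps R$. Independent neurons have $R=1$. Hence \emph{the redundancy is exactly the factor by which correlations slow the ideal observer.}

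The spike integrator instead follows $X_n=\sum_{i\le n}\sigma_iA_i$. In \emph{integration to a bound} it stops at $\tau=\min\{n:|X_n|\ge\theta\}$, where we may take $\theta$ to be a positive integer. Its error rate and its best cost are
\[
ER_B(\theta)=\P(X_\tau<0),\qquad K_B(\eps)=\min\{R\,\E[\tau]:ER_B(\theta)\le\eps\}.
\]
In \emph{integration for a fixed time} it reports the sign of its value $X(t)$ at a preset time $t$, and guesses if $X(t)=0$. We measure $t$ in units of the mean interval between events, and set
\[
ER_F(t)=\P(X(t)<0)+\tfrac12\P(X(t)=0),\qquad K_F(\eps)=\inf\{Rt:ER_F(t)\le\eps\}.
\]

\section{Additive (SIP) correlations and performance at fixed accuracy}

We first put the low-threshold behavior seen in \cite{CS} into closed form. In a SIP pool, an event involves all neurons with probability $s=\rho/(N(1-\rho)+\rho)$. For $\rho\in(0,1)$ and $\theta\le(N+1)/2$, Appendix \ref{app:sip} gives
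\begin{equation}
ER_B(\theta)=\frac{G}{1+e^{L\theta}}+q(1-G),\qquad \E[\tau]=\frac{1-G}{s},\qquad G=\frac{\cosh(L\theta/2)}{\cosh(\chi\theta)}, \label{eq:sip}
\end{equation}
where $\cosh\chi=\cosh(L/2)/(1-s)$. As $N\to\infty$ at fixed $\theta$, both $ER_B(\theta)$ and $\E[\tau]$ converge to their values for the SPRT.

The effect is already strong at the parameters of \cite{CS}, namely $N=240$, $\rho=0.15$ and rates $40\pm2.56$ Hz. To reach $85\%$ correct, the SPRT needs about $10$ ms. The integrator needs about $12$ ms, with $\theta=18$, whereas the no-overshoot formulas predict about $300$ ms. Accuracy along this fast branch peaks near $87\%$, and the peak tends to $100\%$ as $N$ grows.

The SIP integrator succeeds because its threshold can be placed in the gap between the two event sizes. A harmful pool must leave no such gap. We next show that closing the gaps requires redundancy.

\section{Integration to a bound and worst-case performance}

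\subsection{Equal synaptic weights}

Let $m(x)=\E[\min(A,x)]$, which increases from $m(1)=1$ to $m(N)=R$. In Appendix \ref{app:bound} we show that, up to second-order terms,
\[
ER_B(\theta)\approx b\,\Big(1-\frac{m(\theta)}{m(2\theta)}\Big).
\]
To keep the error rate above $\eps$, the pool must therefore raise $\log m$ by about $\eps/b$ at each doubling of the threshold. It can do this only about $(b/\eps)\log R$ times. This leads to our first main result.

\begin{theorem}\label{thm:bound}
There is a constant $c_0$, depending only on $q$, with the following properties. Let $\eps\in(0,q)$ and
\[
\Gamma=\frac{\lambda_n\log2}{(\lambda_p-\lambda_n)\,\eps}.
\]
\begin{enumerate}
\item[(a)] Every pool satisfies $K_B(\eps)\le C\,R^{\Gamma+c_0}$, where $C$ depends only on $q$ and $\eps$.
\item[(b)] For every $\rho\in(0,1)$ there are pools with pairwise correlation $\rho$ and arbitrarily large $R$ such that $K_B(\eps)\ge c\,R^{\Gamma-c_0}$, where $c>0$ depends only on $q$, $\eps$ and $\rho$.
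\end{enumerate}
\end{theorem}

In particular, \emph{at any fixed accuracy, a family of pools slows the best-tuned integrator by a bounded factor if and only if it slows the ideal observer by a bounded factor.} (The ``only if'' holds because $K_B\ge R$.) The proof also limits how extensive the anomaly of \cite{CS} can be. Every pool satisfies
\begin{equation}
\sum_{i\ge0}ER_B(2^i)\le\frac{4\log R+2}{\beta}. \label{eq:budget}
\end{equation}
Thus the error rate may rise again at high thresholds, but the number of dyadic thresholds at which it exceeds $\eps$ is bounded in terms of $R$, $q$ and $\eps$ alone.

\subsection{Unequal synaptic weights}

A circuit might try to avoid the worst case by ignoring some neurons, or by using weights of both signs to cancel shared events. Consider a \emph{weighted integrator}, in which a spike of neuron $k$ adds $w_k$ if it comes from the first pool and subtracts $w_k$ if it comes from the second. The real weights and the symmetric bounds are arbitrary. An exponent of order $1/\eps$ remains unavoidable (Appendix \ref{app:weights}).

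\begin{theorem}\label{thm:weights}
There is an absolute constant $c_1>0$ such that the following holds for every $\rho\in(0,1)$ and all $\eps$ that are small enough in terms of $q$ and $\rho$. There are pools with pairwise correlation $\rho$ and arbitrarily large $R$ in which every weighted integrator with error rate at most $\eps$ has cost $K\ge c\,R^{c_1q/\eps}$. Here $c>0$ depends only on $q$, $\eps$ and $\rho$.
\end{theorem}

\section{Integration for a fixed time and worst-case performance}

For a fixed viewing time, the exponent can be found exactly. Define
\begin{equation}
Z(\alpha)=\frac12-\frac{1}{\pi\alpha}\arctan\Big(\beta\tan\frac{\pi\alpha}{2}\Big),\qquad 0<\alpha<1. \label{eq:Z}
\end{equation}
By Zolotarev's formula \cite{Zol}, this is the probability that a strictly stable variable with index $\alpha$ and skewness $\beta$ is negative. It decreases continuously and strictly from $Z(0)=q$ to $Z(1)=0$. Also set
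\[
\eps_0=1-\frac{\pi}{4\arctan(\beta^{-1/2})}.
\]

\begin{theorem}\label{thm:fixed}
Let $\eps\in(0,q)$, and let $\alpha$ solve $Z(\alpha)=\eps$.
\begin{enumerate}
\item[(a)] If $\eps\le\eps_0$, then every pool satisfies
\[
K_F(\eps)\le\big(\pi e^{2/\eps}R\big)^{1/(1-\alpha)}.
\]
\item[(b)] For every $\rho\in(0,1)$ and every $\gamma<1/(1-\alpha)$, there are pools with pairwise correlation $\rho$ and arbitrarily large $R$ such that $K_F(\eps)\ge R^\gamma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:fixed}. This is our second main result: \emph{for $\eps\le\eps_0$, the worst-case exponent over all event-size distributions is $1/(1-\alpha)$, and is set by power laws.} No regularity of the distribution is assumed in part (a).

The viewing time need not be tuned to the details of the pool. Let $RT$ exceed the bound in (a), and draw $t$ from $[1,T]$ with $\log t$ uniform. The proof shows that this one rule has error rate below $\eps$ in every pool with redundancy $R$.

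For the rates used in \cite{CS}, we have $\beta=0.064$ and $\eps_0\approx0.406$. The exponent is therefore exact at every accuracy of $60\%$ or more, and at $75\%$ it is about $23$. For a stronger stimulus with $\beta=0.512$, at $90\%$ correct, it is about $5$. As $\eps\to0$, Equation \ref{eq:Z} gives $1/(1-\alpha)=b/\eps+O(1)$. Comparing with Theorem \ref{thm:bound}, stopping at a bound multiplies the worst-case exponent by $\log2$, to leading order.

\section{Discussion}

Whether correlations call for a nonlinear readout depends on what is held fixed. If the pool is fixed and the threshold is large, pool-wide events are very costly for an integrator, as found in \cite{CS}. If the accuracy and the redundancy are fixed and the pool is large, these events are too rare to matter. Our worst cases instead spread their events over many scales, with a size distribution that falls off like $k^{-1-\alpha}$ for some $0<\alpha<1$. The exponent $3/2$ reported for neuronal avalanches \cite{BP} lies in this range, although avalanches are not instantaneous events.

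Cain and Shea-Brown conjectured that joint cumulants which stay constant with order might identify pools that behave like SIP. The construction in Appendix \ref{app:pad} shows a limit to this signature. There, the $k$th joint cumulant per unit time is the rate of events containing $k$ given neurons, and it tends to the SIP value $\lambda\rho$ for every $k\ge2$ as $N\to\infty$. Yet these pools can have arbitrarily large redundancy, and they include the worst cases of Theorems \ref{thm:bound} and \ref{thm:fixed}.

Our theorems describe scaling. The constants are not optimized, and for weak stimuli the exponents are large, so the upper bounds are not useful numerical estimates for a few hundred neurons. We have not found the additive constant in the exponent for integration to a bound. For a fixed viewing time and $\eps_0<\eps<q$, we have shown only that the exponent lies between $1/(1-\alpha)$ and its value at $\eps_0$. Finally, the model assumes exact synchrony and event sizes that do not depend on the stimulus.

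\appendix

\section{Additive (SIP) correlations}\label{app:sip}

Let $\tau_0$ be the time at which $\sigma_1+\dots+\sigma_n$ first reaches $\pm\theta$. Reflecting a path that exits at the top multiplies its probability by $e^{-L\theta}$. So the exit side is independent of $\tau_0$, and is wrong with probability $1/(1+e^{L\theta})$.

The integrator follows this walk until the first event of size $N$. Since $N\ge2\theta-1$, that event ends the trial, with an error with probability $q$. The probability of no such event among the first $\tau_0$ is $G=\E[(1-s)^{\tau_0}]$. Summing over the position of that event gives $1-G=s\,\E[\tau]$. Finally, $G=g(0)$, where $g(x)=(1-s)[pg(x+1)+qg(x-1)]$ and $g(\pm\theta)=1$. The solutions of this recurrence are spanned by $e^{-Lx/2\pm\chi x}$, and Equation \ref{eq:sip} follows. As $s\to0$, we have $G\to1$ and $(1-G)/s\to\E[\tau_0]$.

\section{Matching a prescribed pairwise correlation}\label{app:pad}

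The error rates depend on the pool only through its size distribution. The next lemma lets us ignore $\rho$ when building examples.

\begin{lemma}\label{lem:pad}
Let $A^0$ be a bounded positive integer variable with mean $R_0$, and let $\rho\in(0,1)$. For large $N$ there are pools with pairwise correlation $\rho$ such that $R\to R_0/(1-\rho)$ as $N\to\infty$, and such that $ER_B$ and $ER_F$ converge to the error rates for $A^0$, uniformly on bounded sets.
\end{lemma}

\begin{proof}
Let $A=N$ with probability $s$, and $A=A^0$ otherwise. The right side of Equation \ref{eq:rho} is continuous in $s$. It is $O(1/N)$ at $s=0$ and equals $1$ at $s=1$, so it equals $\rho$ for some $s$. For that $s$,
\[
(1-\rho)Ns=\rho(1-s)R_0+O(1/N).
\]
Hence $Ns\to\rho R_0/(1-\rho)$ and $R\to R_0/(1-\rho)$. The two accumulators agree until an event of size $N$ occurs. Their error rates thus differ by at most $s$ times the expected number of events used with sizes $A^0$, which tends to zero.
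\end{proof}

\section{Integration to a bound}\label{app:bound}

\subsection{The error rate with overshoot}

For a positive integer $\theta$, define
\[
f(\theta)=1-\frac{m(\theta)}{m(2\theta)},\qquad \mu=\beta\,m(2\theta),\qquad v=\E[\min(A,2\theta)^2],\qquad r(\theta)=\frac{v}{\mu\theta}.
\]
The term $bf$ below comes from errors caused by one large event, a mechanism familiar from ruin theory (see, e.g., \cite{DFK}). What we need is a remainder that is quadratic and explicit for every distribution.

\begin{lemma}\label{lem:err}
For every size distribution and every positive integer $\theta$,
\begin{equation}
\frac{b\,f(\theta)}{1+4b\,\theta\,\P(A>\theta)/m(2\theta)}\;\le\;ER_B(\theta)\;\le\;b\,f(\theta)+14\,r(\theta)^2. \label{eq:two}
\end{equation}
Moreover, $ER_B(\theta)\le r(\theta)/2$ and $\E[\tau]\le3\theta/(\beta^2m(\theta))$.
\end{lemma}

\begin{proof}
An event of size at least $2\theta$ ends the trial on the side of its sign. So in this proof we may replace $A$ by $\min(A,2\theta)$. Continue the walk past $\tau$, and let $M=-\inf_{n\ge0}X_n$. For any random walk from $0$ whose steps have mean $\mu>0$ and second moment $v$, the inequalities of Daley \cite{Daley} and Kingman \cite{Kingman} give, respectively,
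\[
\sum_{n\ge0}\P(X_n\le z)\le\frac z\mu+\frac v{\mu^2}\quad(z\ge0),\qquad\qquad \E[M]\le\frac v{2\mu}.
\]
The second gives $ER_B\le\P(M\ge\theta)\le r/2$. The first gives
\begin{equation}
V(z):=\sum_{n\ge0}\P(n<\tau,\ \theta+X_n\le z)\le\frac{(z-\theta)^+}{\mu}+\frac v{\mu^2}. \label{eq:V}
\end{equation}
Since $\E[\tau]=V(2\theta)$ and $v\le2\theta\,m(2\theta)$, the bound on $\E[\tau]$ follows. Note also that $q\,\E[(A-\theta)^+]/\mu=bf$.

\emph{Upper bound.} On an error trial, consider the first step that takes the walk to $-\theta/2$ or below. If its size is less than $\theta/4$, the walk must later descend by more than $\theta/4$. By the strong Markov property and Markov's inequality, this case has probability at most $\P(M\ge\theta/2)\,\P(M\ge\theta/4)\le2r^2$.

Otherwise there is an $n<\tau$ with $\sigma_{n+1}=-1$, $A_{n+1}\ge\theta/4$ and $\theta+X_n\le A_{n+1}+M'$. Here $M'$ is the greatest descent below $X_{n+1}$ after time $n+1$, a copy of $M$ independent of the first $n+1$ steps. Sum over $n$, take $A$ and $M$ independent, and apply Equation \ref{eq:V}. This case has probability at most
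\[
q\,\E\big[V(A+M);\,A\ge\theta/4\big]\le bf+q\cdot\frac{3v}{2\mu^2}\cdot\frac{16v}{\theta^2}\le bf+12r^2.
\]

\emph{Lower bound.} Summing over the last step of an error trial gives $ER_B=q\,\E[V(A)]$. For an integer $1\le z\le\theta$, let $\tau_z$ be the exit time from $(-\theta,z)$. An exit from this interval at the bottom is an error, and lands above $-3\theta$. Wald's identity then gives
\[
\mu V(\theta+z)\ge\mu\,\E[\tau_z]=\E[X_{\tau_z}]\ge z-4\theta\,ER_B .
\]
Taking $z=A-\theta$ on $\{A>\theta\}$ yields $ER_B\ge bf-(4q\theta/\mu)\,\P(A>\theta)\,ER_B$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bound}(a) and Equation \ref{eq:budget}}

For $i\in\mathbb Z$, put $x_i=b\,(1-m(2^i)/m(2^{i+1}))$. Since $A\ge1$, we have $x_i=b/2$ for $i<0$. Since $1-y\le-\log y$, we also have
\begin{equation}
\sum_{0\le i<I}x_i\le b\log m(2^I)\le b\log R. \label{eq:tel}
\end{equation}
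Split $v=2\int_0^{2\theta}y\,\P(A>y)\,dy$ into the ranges $[2^{-j}\theta,2^{1-j}\theta]$, $j\ge0$. For $\theta=2^i$, the $j$th piece is at most $4\theta\,2^{-j}m(2\theta)\,x_{i-j}/b$. Therefore, for $i\ge0$,
\begin{equation}
r(2^i)\le\frac4q\Big(\sum_{j=0}^{i}2^{-j}x_{i-j}+b\,2^{-i-1}\Big). \label{eq:r}
\end{equation}
Summing over $i$ and using $ER_B\le r/2$ proves Equation \ref{eq:budget}. In particular there is a least $I\ge0$ with $ER_B(2^I)\le\eps$.

Assume first that $\eps\le\eps_1:=q^2/11200$, and set $\eps'=\eps-5600\,\eps^2/q^2\ge\eps/2$. We show that the scales where $r$ is large are paid for by scales where $x_i$ exceeds $\eps$. For $0\le i<I$, let
\[
z_i=(x_i-\eps)^+,\qquad y_i=\sum_{j=0}^i2^{-j}z_{i-j}.
\]
Then $\sum y_i\le2\sum z_i$, so
\begin{equation}
\sum_{0\le i<I}z_i\ \ge\ \eps\cdot\#\{0\le i<I:y_i>2\eps\}. \label{eq:bad}
\end{equation}
Let $i_0\ge0$ be the least integer with $b\,2^{-i_0-1}\le\eps$. If $i_0\le i<I$ and $y_i\le2\eps$, Equation \ref{eq:r} gives $r(2^i)\le20\eps/q$. As $ER_B(2^i)>\eps$, Equation \ref{eq:two} then gives $\min(x_i,\eps)\ge\eps'$. Combining this with Equations \ref{eq:tel} and \ref{eq:bad},
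\[
b\log m(2^I)\ge\sum_{0\le i<I}\min(x_i,\eps)+\sum_{0\le i<I}z_i\ge\eps'(I-i_0).
\]
Thus $\theta=2^I$ satisfies $\theta\le2^{i_0}m(\theta)^{\Gamma'}$, where $\Gamma'=(b\log2)/\eps'$. We have $1\le\Gamma'\le\Gamma+11200\,b/q^2$. By Lemma \ref{lem:err},
\[
K_B(\eps)\le R\cdot\frac{3\theta}{\beta^2m(\theta)}\le\frac{3\cdot2^{i_0}}{\beta^2}\,R\,m(\theta)^{\Gamma'-1}\le\frac{3\cdot2^{i_0}}{\beta^2}\,R^{\Gamma'}.
\]
For $\eps>\eps_1$, use $K_B(\eps)\le K_B(\eps_1)$ and enlarge $c_0$. \qed

\subsection{Proof of Theorem \ref{thm:bound}(b)}

Take $c_0>1+8b$. If $\Gamma-c_0\le1$, the claim follows from $K_B\ge R$, using MIP pools. Otherwise let $\kappa=1/(\Gamma-c_0)\in(0,1)$. Define $A^0\in\{1,\dots,2n\}$ by
\[
\P(A^0\ge k)=k^\kappa-(k-1)^\kappa,\qquad 1\le k\le2n .
\]
This sequence starts at $1$ and decreases, by concavity. We have $m(k)=k^\kappa$ for integers $k\le2n$, and $R_0=(2n)^\kappa$. For each integer $\theta\le n$, it follows that
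\[
f(\theta)=1-2^{-\kappa}\ge\frac{\kappa\log2}{1+\kappa},\qquad \theta\,\P(A^0>\theta)\le\kappa\theta^\kappa\le\kappa\,m(2\theta).
\]
Since $b\kappa\log2=\eps\Gamma\kappa=\eps(1+c_0\kappa)$, Equation \ref{eq:two} gives
\[
ER_B(\theta)\ge\eps\,\frac{1+c_0\kappa}{(1+\kappa)(1+4b\kappa)}>\eps .
\]
Lemma \ref{lem:pad} supplies a pool with correlation $\rho$ and $R_0\le R\le2R_0/(1-\rho)$ in which these $n$ thresholds still fail. Any successful threshold then exceeds $n$, and reaching it takes more than $n$ spikes. So $K_B(\eps)\ge n=R_0^{1/\kappa}/2\ge cR^{\Gamma-c_0}$. Let $n\to\infty$. \qed

\section{Unequal weights: proof of Theorem \ref{thm:weights}}\label{app:weights}

We superpose MIP processes. Mother spikes that recruit each neuron independently with probability $x$ arrive at rate $\lambda\,\nu(dx)$, where
\[
\nu(dx)=g\,x^{-1-\alpha}\mathbf 1_{(0,1/2]}(x)\,dx+g'\delta_1(dx),\qquad \int x\,d\nu=1,\qquad\int x^2\,d\nu=\rho .
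\]
The index $\alpha\in[1/2,1)$ is chosen below. The two constraints have a solution with $g>0$ and $0<g'<1$ whenever $(1-\alpha)/(4-2\alpha)<\rho$. Discarding mother spikes that recruit no neuron gives a pool with correlation $\rho$. As $N\to\infty$, we have $N/R=\int(1-(1-x)^N)\,d\nu\asymp N^\alpha$, so $R\asymp N^{1-\alpha}$.

Scale the bounds to $\pm1$, and assume that the error rate is at most $\eps$ and $DT<\infty$. Let $J_x$ be the total weight recruited by a mother spike with parameter $x$. Put
\[
H_1=\Big|\sum_{|w_k|\le1}w_k\Big|,\qquad H_2=\sum_k\min(w_k^2,1),\qquad H=H_1+H_2 .
\]
The constants $B$, $B_1$ and $C_i$ below are absolute.

\emph{A fast integrator has large $H$.} Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=0$ and $\varphi(y)=1$ for $|y|\ge1$. A weight with $|w_k|>1$ is recruited with probability at most $xH_2$. The contribution of the other weights to $J_x$ has mean $\pm xH_1$ and variance at most $xH_2$. By Taylor's theorem, $|\E[\varphi(y\pm J_x)]-\varphi(y)|\le C_1\min(1,xH)$ for all $y$. Integrating against $\nu$ and applying Dynkin's formula at the decision time,
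\begin{equation}
1\le(\lambda_p+\lambda_n)\,DT\,\Big(\frac{2C_1gH^\alpha}{1-\alpha}+1\Big). \label{eq:dynkin}
\end{equation}

\emph{Large $H$ produces errors.} Let $x\le1/2$. The Kolmogorov--Rogozin inequality \cite{Esseen}, applied to independent Bernoulli($x$) variables with weights $w_k$, states that $J_x$ lies in any given interval of length $4$ with probability at most $C_2/\sqrt{xH_2}$. So $\P(|J_x|\ge2)\ge1/2$ if $xH_2\ge B_1:=4C_2^2$.

Suppose instead that $xH_2<B_1$ and $xH\ge B$. With probability at least $(1-x)^{H_2}\ge4^{-B_1}$, no weight with $|w_k|>1$ is recruited. The independent contribution of the other weights has variance at most $B_1$, and mean at least $B-B_1$ in absolute value. Fix $B\ge1$ large enough for Chebyshev's inequality to apply. In both cases we obtain $\P(|J_x|\ge2)\ge1/C_3$ for $B/H\le x\le1/2$.

If $H\ge4B$, the interval $[B/H,2B/H]$ lies in this range and has $\nu$-measure at least $gH^\alpha/(4B)$. Each such $J_x$ gives a step of $-2$ or less when it occurs in the appropriate pool. These steps therefore arrive at rate at least $\lambda_ngH^\alpha/C_4$, and any of them ends the trial in an error. Hence
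\[
\eps\ge\lambda_n\,gH^\alpha\,DT/C_4 .
\]
Choose $1-\alpha=4C_1C_4\,\eps/q$, which is admissible for small $\eps$. The first term on the right of Equation \ref{eq:dynkin} is then at most $1/2$, so $(\lambda_p+\lambda_n)DT\ge1/2$. If $H<4B$, Equation \ref{eq:dynkin} directly bounds $(\lambda_p+\lambda_n)DT$ below, independently of $N$ and the weights. In both cases $K\ge c'N\ge cR^{1/(1-\alpha)}$. This is the claim, with $c_1=1/(4C_1C_4)$. \qed

\section{Integration for a fixed time}\label{app:fixed}

\subsection{A tangent line inequality}

On $(-\pi/2,\pi/2)$, let $h(u)=\arctan(\beta\tan u)$. This function is odd and lies between $0$ and $u$. Its derivative $h'(u)=\beta/(\cos^2u+\beta^2\sin^2u)$ increases strictly for $u\ge0$. With $\bar u=\pi\alpha/2$, the equation $Z(\alpha)=\eps$ reads
\[
h(\bar u)/\bar u=1-2\eps=:a ,
\]
and so convexity also shows that $Z$ is strictly decreasing.

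Let $k=h'(\bar u)$. Then $k\ge1$ exactly when $\tan\bar u\ge\beta^{-1/2}$. At equality $h(\bar u)=\pi/2-\bar u$, so this condition is $\eps\le\eps_0$. Under it,
\begin{equation}
h(u)\ge ku-(k-a)\bar u\qquad\text{for all }|u|<\pi/2. \label{eq:tan}
\end{equation}
For $u\ge0$, this is convexity. For $u<0$, the right side is at most $u$, and $u\le h(u)$.

\subsection{Proof of Theorem \ref{thm:fixed}(a)}

Let $T>1$, and suppose that
\begin{equation}
\int_1^TER_F(t)\,\frac{dt}t\ge\eps\log T. \label{eq:avg}
\end{equation}
We show that $RT\le(\pi e^{2/\eps}R)^{1/(1-\alpha)}$. For any larger $T$, Equation \ref{eq:avg} must then fail. This proves both (a) and the statement about random viewing times. The idea is to write a logarithmic time average as an integral of a phase, as in the Wiener--Hopf theory of random walks \cite{Spitzer}, and to compare it with the same integral for a walk whose signs are all positive.

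Let $d\omega=\pi^{-1}\cot(\xi/2)\,d\xi$ on $(0,\pi)$, so that $d\omega\le2\,d\xi/(\pi\xi)$. For integers $j\ge1$,
\[
\sin(j\xi)\cot(\xi/2)=1+2\sum_{0<l<j}\cos l\xi+\cos j\xi .
\]
Hence $\sgn j=\int\sin(j\xi)\,d\omega$ for every integer $j$. Write $\psi_1(\xi)=\E[1-\cos\xi A]$ and $\psi_2(\xi)=\E[\sin\xi A]$. Then $\E[e^{i\xi X(t)}]=e^{-t\psi_1+i\beta t\psi_2}$, and
\[
1-2ER_F(t)=\E[\sgn X(t)]=\int e^{-t\psi_1}\sin(\beta t\psi_2)\,d\omega .
\]
Multiply by $e^{-t/T}/t$ and integrate, using $\int_0^\infty e^{-xt}\sin(yt)\,dt/t=\arctan(y/x)$ for $x>0$. Fubini's theorem applies because $|\psi_2|\le R\xi$. We obtain
\begin{equation}
\int_0^\infty e^{-t/T}\big(1-2ER_F(t)\big)\frac{dt}t=\int h(u)\,d\omega,\qquad u(\xi)=\arctan\frac{\psi_2(\xi)}{1/T+\psi_1(\xi)}. \label{eq:phase}
\end{equation}
The phase $u$ does not depend on $\beta$. For $\beta=1$ we have $h(u)=u$ and $\E[\sgn X(t)]=1-e^{-t}$. The same computation therefore gives an identity that holds for every size distribution:
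\begin{equation}
\int u\,d\omega=\int_0^\infty e^{-t/T}(1-e^{-t})\frac{dt}t=\log(1+T). \label{eq:sum}
\end{equation}

We now bound the two sides of Equation \ref{eq:phase}. On the left, the range $t<1$ contributes at most $1$, since $|\E[\sgn X(t)]|\le t$. The range $t>T$ also contributes at most $1$. On $[1,T]$, dropping the factor $e^{-t/T}$ changes the integral by at most $1$. By Equation \ref{eq:avg}, the left side is at most $a\log T+3$.

On the right, split at $\xi_0=1/(RT)$. Below $\xi_0$ we have $|h(u)-ku|\le k|u|\le kRT\xi$, whose integral against $\omega$ is at most $k$. Above $\xi_0$ we use Equation \ref{eq:tan}, together with $\omega([\xi_0,\pi))\le(2/\pi)\log(\pi RT)$. With Equation \ref{eq:sum}, this gives
\[
a\log T+3\ \ge\ k\log T-k-(k-a)\,\alpha\log(\pi RT).
\]
Since $k\ge1>a$, we have $(k+3)/(k-a)\le4/(1-a)=2/\eps$. Thus $\log T\le\alpha\log(\pi RT)+2/\eps$, which implies $(RT)^{1-\alpha}\le\pi e^{2/\eps}R$. \qed

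\subsection{Proof of Theorem \ref{thm:fixed}(b)}

Choose $\alpha'\in(0,\alpha)$ with $1/(1-\alpha')>\gamma$, so that $Z(\alpha')>\eps$. A power-law tail with index $\alpha'$ gives an error rate near $Z(\alpha')$ at long times. To control short times as well, we let the index rise slowly from zero. For $\delta>0$ and a unit exponential variable $Y$, put
\[
\eta(y)=\min(\sqrt{\delta y},\alpha'),\qquad A^\delta=\Big\lfloor\exp\int_0^Y\frac{dy}{\eta(y)}\Big\rfloor .
\]
For fixed $\delta$, we have $\P(A^\delta>x)\asymp x^{-\alpha'}$ as $x\to\infty$. We claim that for these sizes
\begin{equation}
\liminf_{\delta\to0}\ \inf_{t>0}ER_F(t)\ge Z(\alpha'). \label{eq:inf}
\end{equation}

We use the ordered series representation of \cite{LWZ}. Let $\zeta_1<\zeta_2<\cdots$ be the points of a unit-rate Poisson process. The values of $Y$ for the events up to time $t$, in decreasing order, can be taken as $Y_i=\log(t/\zeta_i)$ for $\zeta_i<t$. Let $A_{(i)}$ be the corresponding sizes, and $\sigma_i$ independent signs. Set $Q_1=1$. For $i\ge2$, set $Q_i=A_{(i)}/A_{(1)}$ if $\zeta_i<t$, and $Q_i=0$ otherwise. Then
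\[
ER_F(t)\ge\P\Big(\sum_i\sigma_iQ_i<0\Big).
\]
Indeed, the sum has the sign of $X(t)$ if there is at least one event, and otherwise we have only replaced $1/2$ by $q$. Since $\eta\le\alpha'$ and $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $Q_i\le2(\zeta_1/\zeta_i)^{1/\alpha'}$. This bound is almost surely summable.

Take any sequence of pairs $(\delta,t)$ with $\delta\to0$. Pass to a subsequence on which $\eta(\log^+t)$ tends to some $\alpha''\in[0,\alpha']$. Because $|\eta(y)-\eta(y')|\le\sqrt{\delta|y-y'|}$, the function $\eta$ tends to $\alpha''$ uniformly on $[Y_i,Y_1]$ for each fixed $i$ with $\zeta_i<t$.

If $\alpha''=0$, it follows that $Q_i\to0$ for $i\ge2$. By dominated convergence the sum tends to $\sigma_1$, which is negative with probability $q=Z(0)$. If $\alpha''>0$, then $t\to\infty$ and each $A_{(i)}\to\infty$, so $Q_i\to(\zeta_1/\zeta_i)^{1/\alpha''}$. The sum then tends to a positive multiple of $\sum_i\sigma_i\zeta_i^{-1/\alpha''}$. This last variable is strictly stable with index $\alpha''$ and skewness $\beta$, and is negative with probability $Z(\alpha'')$. In both cases Fatou's lemma and $Z(\alpha'')\ge Z(\alpha')$ give Equation \ref{eq:inf}.

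Now fix $\delta$ and $d>0$ with $ER_F(t)\ge\eps+2d$ for all $t$. Let $A^0=\min(A^\delta,n)$, whose mean is $R_0\asymp n^{1-\alpha'}$. Truncation changes $ER_F(t)$ by at most $t\,\P(A^\delta>n)$. So for a small $c>0$, the error rate remains at least $\eps+d$ for all $t\le cn^{\alpha'}$. Lemma \ref{lem:pad} gives a pool with correlation $\rho$ and $R\asymp R_0$ whose error rate exceeds $\eps$ on this range. For this pool,
\[
K_F(\eps)\ge cRn^{\alpha'}\ge c'R^{1/(1-\alpha')},
\]
which exceeds $R^\gamma$ once $n$ is large. \qed

\begin{thebibliography}{99}
\bibitem{DFK} D.~Denisov, S.~Foss, and D.~Korshunov. Tail asymptotics for the supremum of a random walk when the mean is not finite. \emph{Queueing Systems}, 46:15--33, 2004.
\end{thebibliography}

\end{document}
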